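# A Squaring Law for Prediction with a Fixed Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk proved that if a learner can guarantee the loss bound $cL^*+a\ln n$ for every number $n$ of experts, then so can the Aggregating Algorithm. He asked in what stricter sense the algorithm is optimal. We study this question for fixed $n\ge2$ and $c>1$, under his assumptions on the game, which include compactness and continuity. Consider algorithms that, like his, compute a loss allowance from the experts' losses by a game-independent rule and then find a prediction within that allowance. The least competitive ratio that such an algorithm can certify in all games admitting the bound $cL^*+A$ is exactly $c^2$. A small surcharge on the Aggregating Algorithm gives ratio $(1+\varepsilon)c^2$ and additive term $O_\varepsilon(c^3A)$, uniformly in $n$. Without it, the algorithm can lose $\exp(\Omega(\sqrt{L^*}))$, at every fixed learning rate, in a two-outcome game with unbounded loss that admits $cL^*+A$. We also characterize the finite-valued sequences of optimal additive terms for $c>1$, and solve Vovk's open problem on the case $c=\infty$.

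## 1. MAIN RESULT

We use the protocol of Vovk [10]. A *local game* consists of an outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. As in [10], we always assume the following:

- $\Gamma$ is compact, and $\lambda(\omega,\cdot)$ is continuous for each $\omega$;
- some prediction has finite loss on every outcome;
- no prediction has zero loss on every outcome.

At trial $t$ the $n$ experts announce predictions, the learner L then announces his own, and the outcome is revealed. The experts and the outcomes are controlled by an adversarial environment. We write $\ell_t\in[0,\infty]^n$ for the experts' losses at trial $t$, and $L_t(i)$ and $L_t$ for the cumulative losses of expert $i$ and of the learner. Put $L_t^*:=\min_iL_t(i)$. For finite $c\ge1$ and $A\ge0$, we say that *L wins* $\mathcal G_n(c,A)$ if he has a strategy ensuring
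$$L_t\le cL_t(i)+A\qquad\text{for all }t,i.$$
Unlike in [10], the number $n$ is fixed in advance.

The Aggregating Algorithm (AA) first decides how much it is prepared to lose, as a function of the experts' losses. Only then does it consult the local game to find a suitable prediction. The following definition keeps this design and allows the first step to be arbitrary.

A *scheme* is a rule that maps each history $\ell_1,\dots,\ell_{t-1}$ to a function $g_t:[0,\infty]^n\to[0,\infty]$. It has *bound* $(C,B)$, where $C,B<\infty$, if for all sequences of loss vectors
$$\sum_{\tau\le t}g_\tau(\ell_\tau)\le CL_t(i)+B\qquad\text{for all }t,i.$$
It is *realizable* in a local game if, after every history of that game and for all current expert predictions $\gamma_1,\dots,\gamma_n$, some $\delta\in\Gamma$ satisfies
$$\lambda(\omega,\delta)\le g_t\bigl(\lambda(\omega,\gamma_1),\dots,\lambda(\omega,\gamma_n)\bigr)\qquad\text{for all }\omega. \tag{1}$$
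By choosing such $\delta$ at every trial, L wins $\mathcal G_n(C,B)$.

For a probability vector $P$ and $a>0$, put
$$M^a_P(\ell):=-a\ln\sum_iP_ie^{-\ell_i/a}.$$
AA with parameter $\beta=e^{-1/a}$ uses the weights $P_t(i)\propto e^{-L_{t-1}(i)/a}$ and the functions $M_t:=M^a_{P_t}$. Telescoping gives
$$\sum_{\tau\le t}M_\tau(\ell_\tau)\le L_t(i)+a\ln n. \tag{2}$$
(Once all experts have infinite loss, our schemes output $g_t:=\infty$.) The main theorem of [10] implies that if L wins $\mathcal G_n(c,ca\ln n)$ for *every* $n$, then the scheme $g_t=cM_t$ is realizable. In that setting, one scheme does as well as any strategy designed for the particular game.

We ask what happens for a single $n$. Given $n,c,A$, call a scheme *universal* if it is realizable in every local game in which L wins $\mathcal G_n(c,A)$.

**Theorem 1.** *Let $n\ge2$, $c>1$, and $A>0$.*

*(a) There is a universal scheme with bound $(c^2,B)$, where $B$ depends on $n,c,A$.*

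*(b) For each $\varepsilon\in\,]0,1]$ there is a universal scheme with bound $\bigl((1+2\varepsilon)c^2,\,Kc^3A\bigr)$, where $K$ depends only on $\varepsilon$.*

*(c) Let $C<c^2$. No universal scheme has a bound $(C,B)$. Moreover, for every countable family of schemes with bounds of this form ($B$ may vary), there is a local game with two outcomes and convex loss in which L wins $\mathcal G_n(c,A)$ but no member of the family is realizable. If the family is finite, the loss can be taken bounded.*

The schemes in (a) and (b) keep the weights of AA. Choose a scale $s>0$ and put $a:=s/\ln n$. Define the *lag* $u_t(i):=a\ln(1/P_t(i))$ and the *surcharge*
$$\pi_t(\ell):=\frac1n\sum_{i=1}^n\left(\frac{s^2}{s+u_t(i)}-\frac{s^2}{s+u_t(i)+\ell_i}\right).$$
For suitable $s$ and $\theta\in\,]0,1]$, the two schemes are, respectively,
$$g_t:=c^2\bigl(M_t-\theta\min(M_t,s)+\theta\pi_t\bigr), \tag{3}$$
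$$g_t:=c^2\bigl((1+\varepsilon)M_t+\varepsilon\pi_t\bigr). \tag{4}$$
Their bounds follow from a simple observation.

**Lemma 1.** *Let $h:[0,\infty]\to[0,\infty[$ be nonincreasing, and $\Lambda$-Lipschitz on $[0,\infty[$. Suppose $u_{\tau+1}=u_\tau+\ell_\tau-m_\tau$, where $u_\tau,\ell_\tau\in[0,\infty]$ and $m_\tau\in[0,\infty[$. Then*
$$\sum_{\tau\le t}\bigl(h(u_\tau)-h(u_\tau+\ell_\tau)\bigr)\le h(u_1)+\sum_{\tau\le t}\min\bigl(\Lambda m_\tau,h(0)\bigr).$$

*Proof.* Use $h(u_\tau+\ell_\tau)=h(u_{\tau+1}+m_\tau)\ge h(u_{\tau+1})-\min(\Lambda m_\tau,h(0))$ and telescope. ∎

The lags satisfy $u_1(i)=s$ and $u_{t+1}(i)=u_t(i)+\ell_t(i)-M_t(\ell_t)$. While $L_t^*<\infty$, Lemma 1 with $h(u)=s^2/(s+u)$ gives
$$\sum_{\tau\le t}\pi_\tau(\ell_\tau)\le s/2+\sum_{\tau\le t}\min\bigl(M_\tau(\ell_\tau),s\bigr).$$
By (2), scheme (3) has bound $(c^2,2c^2s)$ and scheme (4) has bound $((1+2\varepsilon)c^2,4c^2s)$.

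Realizability is proven in Sections 3 and 4. From an arbitrary winning strategy we extract ways of merging predictions within one trial, each at the cost of a factor $c$. We compose them so that every expert reaches the final prediction through at most two merges. Part (c) is proven in Section 5, using the games of Section 2. Sections 6 and 7 are independent of Theorem 1.

## 2. EXAMPLES

The following *staircase games* are relatives of Example 6 of [10]. Fix $r>1$ and numbers $p_0,p_1,\ldots\ge0$ with
$$W:=\sum_kp_kr^k\le\tfrac12 .$$
Put $x_0:=1$ and $x_{k+1}:=p_kx_k$. Define $X$ on $[1,\infty]$ by $X(r^k):=x_k$, linear interpolation between these points, and $X(\infty):=0$. Since $p_k\le1/2$, the function $X$ is continuous, nonincreasing, and convex. The game is
$$\Omega:=\{0,1\},\qquad\Gamma:=[1,\infty],\qquad\lambda(0,\gamma):=X(\gamma),\qquad\lambda(1,\gamma):=\gamma .$$
If $x_m=0$ for some $m$, we take the least such $m$ and cut $\Gamma$ down to $[1,r^m]$, which makes the loss bounded. In either case we write $\top$ for the largest prediction, so that $X(\top)=0$.

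**Lemma 2.** *In a staircase game, L wins $\mathcal G_n\bigl(r+2nW,\ n(r+1)W\bigr)$.*

*Proof.* We need only consider $t$ with $L_t^*<\infty$. At trial $t$ put
$$u_i:=L_{t-1}(i)-L^*_{t-1},\qquad m:=\min_i(u_i+\gamma_i),$$
and predict $\min(rm,\top)$. Outcome 1 increases $L^*$ by $m$, so the trials with outcome 1 cost at most $rL_t^*$ in total.

For outcome 0, define
$$h(u):=\sum_k(p_k+p_{k+1})(r^{k+1}-u)^+.$$
This function is $2W$-Lipschitz, and $h(0)\le(r+1)W$. If $m=\infty$, the learner loses nothing. Otherwise let $r^k\le m<r^{k+1}$, and let $i$ attain the minimum defining $m$. The loss $\ell_i=X(\gamma_i)$ is at most $1\le\gamma_i$, so $u_i+\ell_i<r^{k+1}$. Since $\gamma_i\le m$, the learner loses
$$X(rm)\le(p_k+p_{k+1})X(m)\le(p_k+p_{k+1})\ell_i\le h(u_i)-h(u_i+\ell_i).$$
Apply Lemma 1 to each expert, with $m_\tau=L^*_\tau-L^*_{\tau-1}$. The trials with outcome 0 then cost at most $nh(0)+2nWL_t^*$. ∎

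For $1<r<c$, therefore, L wins $\mathcal G_n(c,A)$ whenever
$$W\le W_0:=\min\left\{\frac12,\ \frac{c-r}{2n},\ \frac{A}{n(r+1)}\right\}. \tag{5}$$

Write $g(\omega)$ for the right-hand side of (1). A *minimax substitution function* [10, Appendix A] chooses $\delta$ minimizing $\sup_\omega\lambda(\omega,\delta)/g(\omega)$. Applied to $M_t$, it defines AA whether or not (1) can be satisfied.

**Theorem 2.** *Let $n\ge2$, $c>1$, and $A>0$. There is a staircase game with unbounded loss in which L wins $\mathcal G_n(c,A)$ and the following holds. For every $\beta\in\,]0,1[$ there is $\kappa>0$ such that, for all large $T$, AA with equal initial weights and any minimax substitution function can be forced to have*
$$L^*_{T+1}=T+1\qquad\text{and}\qquad L_{T+1}\ge e^{\kappa\sqrt T}.$$

*Proof.* Fix $r\in\,]1,c[$ and take $p_k:=(W_0/2)(2r)^{-k}$. Then (5) holds and $\ln(1/x_k)=\Theta(k^2)$. Expert 1 always predicts $\infty$, and the others always predict $1$. The outcomes are $T$ zeros followed by a one, so $L^*_{T+1}=T+1$.

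At the last trial, experts $2,\dots,n$ have total weight $q=\Theta(\beta^T)$. Hence
$$g(0)=\log_\beta\bigl(1-(1-\beta)q\bigr)=\Theta(\beta^T),\qquad g(1)=\log_\beta(\beta q)\ge1.$$
The least $k$ with $x_k\le g(0)$ is $O(\sqrt T)$, and the prediction $r^k$ has ratio at most $r^k$ on both outcomes. AA's prediction $\delta$ therefore satisfies $X(\delta)\le r^kg(0)=e^{-\Omega(T)}$. If $\delta\le r^j$, then $x_j\le X(\delta)$, which forces $j=\Omega(\sqrt T)$. Thus $\delta\ge e^{\kappa\sqrt T}$, and $\delta$ is AA's loss at the last trial. ∎

## 3. MERGING PREDICTIONS

In this section and the next, we identify a prediction $\gamma$ with the function $\lambda(\cdot,\gamma)$. Inequalities between such functions are meant to hold at every outcome. We assume that $n\ge2$ and that L wins $\mathcal G_n(c,cb)$, where $b>0$.

The idea is to stop the winning strategy at a position that maximizes a potential of our choice. From there, no trial can increase that potential.

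**Lemma 3.** *Let $U:[-\infty,\infty[^n\to[-\infty,\infty[$ be continuous, with $U(0)=0$ and $U(x+y\mathbf 1)=U(x)+y$ for real $y$. There is $x\in[-\infty,b]^n$ with $U(x)\ge0$ and the following property. For all predictions $\ell_1,\dots,\ell_n$, some prediction $\delta$ satisfies*
$$\delta\le c\bigl(U(x)-U(x-\ell)\bigr)\qquad\text{and}\qquad\delta\le c(\ell_i+b-x_i)\ \text{ for all }i.$$

*Proof.* Fix a winning strategy. Let $\mathcal X$ be the set of vectors $(L_t/c-L_t(i))_{i\le n}$ that occur in its plays with $L_t<\infty$. Then $0\in\mathcal X\subseteq[-\infty,b]^n$. Let $x$ maximize $U$ on the compact set $\overline{\mathcal X}$, and take $x^k\in\mathcal X$ tending to $x$.

Given $\ell_1,\dots,\ell_n$, let $\delta^k$ be the strategy's reply to them after a play leading to $x^k$. Let $\delta\in\Gamma$ be a cluster point of $(\delta^k)$. Fix an outcome, evaluate all predictions at it, and pass to a subsequence along which $\delta^k\to\delta$ at this outcome.

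If all $x_i-\ell_i$ equal $-\infty$, all the asserted bounds are infinite. Otherwise, for each $i$ with $x_i-\ell_i$ finite and all large $k$,
$$x_i^k+\delta^k/c-\ell_i\le b.$$
This gives the second assertion and shows that $\delta^k$ is eventually bounded. Hence $x^k+(\delta^k/c)\mathbf 1-\ell\in\mathcal X$ for large $k$. Passing to the limit, we get $U(x-\ell)+\delta/c\le U(x)$. ∎

It is important that $x$ does not depend on the predictions being merged.

**Lemma 4.** *(a) Let $q_1,\dots,q_J>0$ sum to 1, where $J\le n$. For all predictions $y_1,\dots,y_J$, some prediction $\delta$ satisfies*
$$\delta\le c\sum_jq_jy_j\qquad\text{and}\qquad\delta\le c(y_j+b/q_j)\ \text{ for all }j.$$

*(b) Let $a>0$ and $k+J=n$, where $k\ge1$ and $J\ge0$. Let $q_1,\dots,q_J>0$ have sum $q\le1/2$. There is a probability vector $w$ of length $k$, with entries at most $e^{2b/a}/k$, such that for all predictions $z_1,\dots,z_k,y_1,\dots,y_J$, some prediction $\delta$ satisfies*
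$$\delta\le c\Bigl(M^a_w(z)+\sum_jq_jy_j\Bigr)\qquad\text{and}\qquad\delta\le c(y_j+b/q_j)\ \text{ for all }j.$$

*Proof.* (a) Apply Lemma 3 to $U(x)=\sum_jq_jx_j$. The condition $U(x)\ge0$ reads $\sum_jq_j(b-x_j)\le b$. All terms are nonnegative, so $b-x_j\le b/q_j$.

(b) Apply Lemma 3 to
$$U(x,x')=(1-q)S(x)+\sum_jq_jx'_j,\qquad S(x):=a\ln\Bigl(\frac1k\sum_{i\le k}e^{x_i/a}\Bigr).$$
Now $(1-q)(b-S(x))+\sum_jq_j(b-x'_j)\le b$, again with nonnegative terms. Thus $b-x'_j\le b/q_j$ and $b-S(x)\le2b$. Put $w_i:=e^{(x_i-S(x))/a}/k$. Then $w_i\le e^{2b/a}/k$ and $S(x)-S(x-z)=M^a_w(z)$. ∎

The next lemma modifies a prediction $z$ so that it competes with a group of experts, while the harm that each of them can do is capped.

**Lemma 5.** *Let $b\le1/8$ and $V\ge1$. Let $z$ and $\ell_i$, $i\in G$, be predictions, where $|G|\le\lceil(n-1)/2\rceil$. Some prediction $\delta$ satisfies*
$$\delta\le c\Bigl(z+\frac1{nV}\sum_{i\in G}\min(\ell_i,V)\Bigr)\qquad\text{and}\qquad\delta\le c(\ell_i+4bV)\ \text{ for all }i\in G.$$

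*Proof.* Number the coordinates $0,\dots,n-1$ and put $\mu:=1/(2V)$. Apply Lemma 3 to
$$U(x)=(1-\mu)x_0+\frac{\mu}{n-1}\sum_{j\ge1}\bar x_j,\qquad\bar x_j:=\max(x_j,\ x_0-6bV).$$
From $U(x)\ge0$ we obtain $x_0\ge-b$, and the nonnegative numbers $b-\bar x_j$ have average at most $2bV$. So at least $\lceil(n-1)/2\rceil$ coordinates satisfy $b-\bar x_j\le4bV$. For these, $\bar x_j>x_0-6bV$, and hence $\bar x_j=x_j$. Place the members of $G$ in such coordinates and place $z$ in all the others. The second assertion follows from Lemma 3.

Now subtract these predictions from $x$. The term $x_0$ falls by $z$, and so does each $\bar x_j$ whose coordinate holds $z$. If coordinate $j$ holds $\ell_i$, then $\bar x_j$ falls by at most $\ell_i$. It also falls by at most
$$x_j-(x_0-z-6bV)\le z+8bV\le z+V.$$
Since $\mu/(n-1)\le1/(nV)$, the first assertion follows. ∎

## 4. STRATEGY FOR THE LEARNER

We now prove parts (a) and (b) of Theorem 1. We need two elementary estimates, which are proven in the Appendix.

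**Lemma 6.** *Let $a>0$ and $0<\rho\le1/10$, and let $Q$ be a probability vector with support $H$.*

*(a) If $Q_i\ge p$ on $H$ and $0\le d\le ap(1-e^{-\rho})$, then*
$$\min\Bigl(\sum_{i\in H}Q_i\ell_i,\ \min_{i\in H}\ell_i+d\Bigr)\le\frac{M_Q^a(\ell)}{1-\rho}.$$

*(b) Let $P$ be a probability vector with $(1+\rho)^{-1}\le P_i/Q_i\le1+\rho$ on $H$. If a finite $y\ge0$ satisfies $y\le M^a_Q(\ell)$ and $\sum_{i\notin H}P_ie^{(y-\ell_i)/a}\le\rho$, then*
$$M^a_P(\ell)\ge y-2\rho\min(y,a).$$

Suppose L wins $\mathcal G_n(c,A)$, and put $b:=A/(cs)$. After dividing all losses by $s$, we may assume that $s=1$, that $a=1/\ln n<2$, and that L wins $\mathcal G_n(c,cb)$. Choosing $s$ large amounts to choosing $b$ small.

Fix a trial, with weights $P$ and expert predictions $\ell_1,\dots,\ell_n$. Experts of weight zero affect neither $M_t$ nor $\pi_t$, and we ignore them. Let expert 1 have the largest weight, and put $v_i:=1+\log_n(1/P_i)$. Write $M$ for $M^a_P(\ell)$ and $\pi$ for $\pi_t(\ell)$. Then
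$$1\ge\pi=\frac1n\sum_i\Bigl(\frac1{v_i}-\frac1{v_i+\ell_i}\Bigr)\ge\frac1{2n}\sum_i\frac{\min(\ell_i,v_i)}{v_i^2}. \tag{6}$$

For a set $H$ of experts, let $P^H$ be $P$ conditioned on $H$, and put $M_H:=M^a_{P^H}(\ell)$. Given $\rho\in\,]0,1/10]$, call $H$ *adequate* if $1\in H$ and
$$\sum_{i\notin H}P_in^{v_i/16}\le\rho/2 .$$
Since $P_in^{v_i/16}=n^{1/16}P_i^{15/16}$, the set $\{i:P_i\ge p\}$ is adequate whenever
$$0<p\le1/n\qquad\text{and}\qquad n^{17/16}p^{15/16}\le\rho/2. \tag{7}$$
For adequate $H$, Lemma 6(b) with $Q=P^H$ gives
$$0\le y\le M_H\ \text{ and }\ y\le\ell_i+v_i/16\ \ (i\notin H)\quad\Longrightarrow\quad M\ge y-2\rho\min(y,a). \tag{8}$$
This also holds for $y=\infty$, because then every $\ell_i$ is infinite.

**Proof of Theorem 1(a).** Choose $\alpha\in\,]0,1/32]$ with $(1+\alpha)^2\le c$. Put $\rho:=\alpha/8$ and $\theta:=\alpha/4$, and take $p$ satisfying (7). Choose $\kappa>0$ such that
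$$2\kappa\le\theta\qquad\text{and}\qquad\frac{1+n\kappa c^2}{1-\rho}\le1+\alpha.$$
Finally, let $b$ be so small that $5b/\kappa\le1/32$ and $2b/p\le ap(1-e^{-\rho})$. All these constants depend only on $n$ and $c$.

Let $H:=\{i:P_i\ge p\}$ and $M':=M_H/(1-\rho)$. Lemmas 4(a) and 6(a) give a prediction $z\le cM'$. For each $i\notin H$, let $\delta_i$ be given by Lemma 5 for this $z$, with $G=\{i\}$ and $V=v_i$.

Apply Lemma 4(a) once more. Give weight $q_i:=\kappa/v_i$ to $\delta_i$ for $i\notin H$, and weight $(1-q)P^H_i$ to $\ell_i$ for $i\in H$, where $q:=\sum_{i\notin H}q_i\le n\kappa\le1/2$. By Lemma 6(a) and (6), the resulting prediction satisfies
$$\delta\le c\min\Bigl(\sum_{i\in H}P_i^H\ell_i,\ \min_{i\in H}\ell_i+\frac{2b}p\Bigr)+c\sum_{i\notin H}q_i\delta_i\le c(1+n\kappa c^2)M'+2\kappa c^2\pi .$$
For $i\notin H$ it also satisfies
$$\delta\le c(\delta_i+bv_i/\kappa)\le c^2(\ell_i+v_i/32).$$

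Fix an outcome and put $y:=\delta/c^2-\theta\pi$. To realize (3), we must show that $y\le M-\theta\min(M,1)$, so we may assume $y>0$. The two displays give $y\le M_H/(1+\alpha)$, and $y\le\ell_i+v_i/32$ for $i\notin H$. Hence (8) applies to $y':=y+\alpha\min(y,1)$. As $\min(y',a)\le2\min(y,1)$, we obtain
$$M\ge y'':=y+\tfrac\alpha2\min(y,1).$$
The function $m\mapsto m-\theta\min(m,1)$ is increasing, so
$$M-\theta\min(M,1)\ge y''-2\theta\min(y,1)=y.\qquad∎$$

In this argument $b$ had to shrink with $n$. To avoid that, we use two merges for the experts in $H$ as well. Let $k$ be the number of experts with $v_i<4$, that is, with $P_i>n^{-3}$.

**Lemma 7.** *For each $\rho\in\,]0,1/10]$ there is $b_1\in\,]0,1/16]$, depending only on $\rho$, such that for $b\le b_1$ there is an adequate set $H$ with the following property. For every probability vector $w'$ with entries at most $3n^{2b}/k$, there are predictions $z_j$, one for each entry, such that*
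$$M^{ca}_{w'}(z)\le\frac{cM_H}{1-2\rho}.$$

*Proof.* Choose $n_0$ with $3n_0^{-1/4}\le\rho/2$.

Suppose first that $n<n_0$. Take $p$ satisfying (7) with $n_0$ in place of $n$, and let $H:=\{i:P_i\ge p\}$. Put $b_1:=\min\{1/16,\ p^2(1-e^{-\rho})/\ln n_0\}$. Lemmas 4(a) and 6(a) give a prediction bounded by $cM_H/(1-\rho)$. Let every $z_j$ be this prediction.

Now suppose that $n\ge n_0$, and let $H:=\{i:P_i\ge n^{-1/2}/k\}$. Expert 1 belongs to $H$, since $kP_1\ge1-n^{-2}$. In the sum defining adequacy, the experts with $v_i<4$ contribute at most $n^{-1/2}n^{1/4}$. The others contribute at most $n\cdot n^{1/16-45/16}=n^{-7/4}$. So $H$ is adequate.

Lemma 4(b), with scale $a$ and $J=0$, gives a vector $w$ with entries at most $n^{2b-1}$. Lay intervals of lengths $w'_jw_l$ end to end along $[0,1]$. Separately, divide $[0,1]$ into intervals of lengths $P^H_i$, $i\in H$. Assign each pair $(j,l)$ to the expert $\sigma(j,l)\in H$ whose interval contains the left endpoint of the pair's interval. The total mass $Q_i$ assigned to $i$ satisfies
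$$|Q_i-P^H_i|\le\max_{j,l}w'_jw_l\le\frac{3n^{4b-1}}k\le3n^{-1/4}P_i^H\le\frac\rho2P_i^H .$$
Let $z_j$ be the prediction that Lemma 4(b) provides for the inputs $\ell_{\sigma(j,1)},\dots,\ell_{\sigma(j,n)}$. Then
$$M^{ca}_{w'}(z)\le-ca\ln\sum_{j,l}w'_jw_le^{-\ell_{\sigma(j,l)}/a}=cM^a_Q(\ell).$$
Finally, Lemma 6(b), with $P^H$ in place of $P$ and $y$ increasing to $M_Q^a(\ell)$, gives $M_H\ge(1-2\rho)M^a_Q(\ell)$. ∎

**Proof of Theorem 1(b).** Put
$$\rho:=\frac{\varepsilon}{10},\qquad\kappa:=\frac{\varepsilon}{32c^2},\qquad b_2:=\min\Bigl\{b_1,\frac{\varepsilon}{2560}\Bigr\},\qquad b:=\frac{b_2}{c^2}.$$
In the original units $s=cA/b_2$, so the additive term of (4) is $4c^3A/b_2$, as required. Note that $5b/\kappa\le1/16$. Take $H$ from Lemma 7 and put $M':=M_H/(1-2\rho)$.

Lemma 4(b), with scale $ca$ and $J=0$, gives a vector with entries at most $n^{2b}/n$. Supplying it with the predictions of Lemma 7, we obtain a prediction $z\le c^2M'$.

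Next, sort the experts other than expert 1 into the classes $V\le v_i<4V$, where $V=1,4,16,\dots$. Split each nonempty class into at most two nonempty groups of size at most $\lceil(n-1)/2\rceil$. For a group $G$ in class $V$, let $\delta_G$ be given by Lemma 5 for $z$, $G$, and $V$, and put $q_G:=\kappa/V$. Then $\sum_Gq_G\le3\kappa\le1/2$.

The class $V=1$ has $k-1$ members, so the number of groups satisfies $J\le n-k+\min(k-1,2)$. Therefore
$$n-J\ge\max(1,k-2)\ge k/3.$$
Apply Lemma 4(b) with scale $ca$ and weights $q_G$. Its probability vector has length $n-J$ and entries at most $3n^{2b}/k$, so Lemma 7 supplies predictions for those coordinates. Put the $\delta_G$ in the remaining coordinates. By (6) and the inequalities $V\le v_i<4V$, the resulting prediction satisfies
$$\delta\le c\Bigl(cM'+\sum_Gq_G\delta_G\Bigr)\le c^2\bigl((1+3\kappa c^2)M'+32\kappa\pi\bigr).$$
Each expert $i\ne1$ lies in some group $G$, so we also have
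$$\delta\le c(\delta_G+bV/\kappa)\le c^2(\ell_i+v_i/16).$$

Fix an outcome. If the number
$$y:=\frac{1-2\rho}{1+3\kappa c^2}\Bigl(\frac{\delta}{c^2}-32\kappa\pi\Bigr)$$
is positive, it satisfies the hypotheses of (8), and so $M\ge(1-2\rho)y$. This inequality is trivial when $y\le0$. Hence
$$\frac{\delta}{c^2}\le\frac{1+3\varepsilon/32}{(1-\varepsilon/5)^2}\,M+32\kappa\pi\le(1+\varepsilon)M+\varepsilon\pi ,$$
and (4) is realizable. ∎

## 5. STRATEGY FOR THE ENVIRONMENT

We now prove Theorem 1(c). In a staircase game, a scheme with ratio below $r^2$ cannot afford to predict two steps above an expert. It must therefore pay for the next step whenever the outcome is 0. Against a perfect expert these payments have to be summable, and we choose the heights of the steps so that one payment falls short.

We may assume $C\ge1$. Choose $r$, $D$, and $\zeta>0$ with
$$1<r<c,\qquad r<D<r^2,\qquad C(1+\zeta)<D,$$
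and put $\kappa:=(r^2-D)/(r^2-r)$. In every staircase game with this $r$, interpolation gives
$$\delta\le Dr^k\quad\Longrightarrow\quad X(\delta)\ge\kappa p_kx_k. \tag{9}$$

**Lemma 8.** *Let a scheme have bound $(C,B)$. Let $p_0,\dots,p_{j-1}$ and $\eta$ be positive, with $\sum_{i<j}p_ir^i+\eta\le1/2$. There are $k\ge j$ and positive $p_j,\dots,p_{k+1}$ with $\sum_{i=j}^{k+1}p_ir^i\le\eta$ such that the scheme is not realizable in any staircase game beginning with $p_0,\dots,p_{k+1}$.*

*Proof.* Provisionally put $p_i:=(\eta/4)(2r)^{-i}$ for all $i\ge j$. Consider the following play, which has stages $k=0,1,\dots$ and in which every outcome is 0. In stage $k$, expert 1 predicts $\top$ and the other experts predict $r^k$. The stage lasts $\lceil\zeta'r^k/x_k\rceil$ trials, where $\zeta':=\zeta(r-1)/r$.

For a trial $t$ of this play, write $g_t[\omega]$ for the right-hand side of (1). By the end of stage $k$, expert 2 has lost at most $\zeta r^k+k+1$. For all large $k$ and every trial $t$ of stage $k$, the scheme's bound therefore gives
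$$g_t[1]\le C\bigl(L_{t-1}(2)+r^k\bigr)+B\le Dr^k. \tag{10}$$

Expert 1 loses nothing, so $\sum_tg_t[0]\le B$. Let $\sigma_k$ be the minimum of $g_t[0]/x_k$ over stage $k$. Then $\zeta'\sum_k\sigma_kr^k\le B$, and so $\sigma_kr^k\to0$. Choose $k\ge j$ so large that (10) holds and
$$r^2\sigma_k<\kappa(\eta/4)r^{-k}.$$

Keep $p_0,\dots,p_{k-1}$, reset $p_k:=(\eta/4)r^{-k}$, and take any positive $p_{k+1}\le(\eta/4)r^{-k-1}$. The sum in the statement is at most $\eta$. Through stage $k$, the experts' losses depend only on $x_0,\dots,x_k$. In every staircase game with this beginning, therefore, $\sigma_k$ has the same value and (10) still holds.

Let $t$ be a trial attaining $\sigma_k$. By (9), every $\delta\le Dr^k$ satisfies
$$\lambda(0,\delta)>r^2g_t[0]. \tag{11}$$
By (10), every other $\delta$ satisfies $\lambda(1,\delta)>g_t[1]$. So (1) has no solution. ∎

To finish the proof of Theorem 1(c), enumerate the family of schemes. For $m=1,2,\dots$, apply Lemma 8 to the $m$th scheme with $\eta=2^{-m}W_0$, extending the sequence built so far. If the family is finite, complete the sequence with zeros, which makes the loss bounded. No scheme of the family is realizable in the resulting game, while L wins $\mathcal G_n(c,A)$ by (5). ∎

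**Remark.** Under a mild condition, the failure appears in the actual loss. Suppose that, after histories of finite vectors, $g_t(\ell)\ge\min_i\ell_i$, and $g_t(\ell)>0$ for $\ell\ne0$. In Lemma 8, take $p_{k+1}$ so small that $x_{k+2}\le g_t[0]$. The prediction $r^{k+2}$ then has ratio at most $r^2$ on both outcomes. By (11), every minimax substitution function chooses some $\delta>Dr^k$. By (10), outcome 1 now gives $L_t>CL_t(2)+B$.

## 6. THE ADDITIVE TERM AS A FUNCTION OF $n$

For a given local game, let $A_n(c)$ be the infimum of those $A$ for which L wins $\mathcal G_n(c,A)$. For $c=1$, Watkins's theorem [11, 12] implies that the only finite-valued sequences that occur are the multiples of $\ln n$. For $c>1$ there are many more.

**Theorem 3.** *Let $c>1$. A sequence $A_1,A_2,\ldots\in[0,\infty[$ equals $(A_n(c))$ for some local game if and only if*
$$A_1=0,\qquad A_n\le A_{n+1},\qquad A_{mn}\ge A_m+A_n\qquad\text{for all }m,n.$$

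The game that we construct has countably many outcomes, and some of its losses are infinite.

*Proof.* The first two conditions are necessary because L can copy a single expert and can duplicate experts.

For the third, take a strategy winning $\mathcal G_{mn}(c,A)$, and divide the pool into $m$ blocks of $n$ experts. While the members of each block agree, this is a strategy for $m$ experts. So for each $\eta>0$, some finite play, possibly empty, ends with $L_t(i)<\infty$ and $L_t-cL_t(i)\ge A_m-\eta$ for the members $i$ of some block. From then on, let all other experts copy one member of this block. The continuation of the strategy wins $\mathcal G_n(c,A-A_m+\eta)$. Hence $A\ge A_m+A_n-\eta$.

For sufficiency, choose numbers $R_m\ge1$ with $(c^2-c)R_m\ge A_m$. Let
$$\Omega:=\{(m,j):m\ge2,\ 1\le j\le m\},\qquad\Gamma:=\prod_{m\ge2}\{e_1,\dots,e_m,d_1,\dots,d_m\},$$
with the product topology. The loss on outcome $(m,j)$ depends only on the $m$th coordinate of the prediction:

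| $m$th coordinate | $e_j$ | $e_l$, $l\ne j$ | $d_j$ | $d_l$, $l\ne j$ |
|---|---|---|---|---|
| loss | $R_m$ | $\infty$ | $cR_m+A_m$ | $cR_m$ |

The assumptions of Section 1 hold. If $m$ experts use $e_1,\dots,e_m$ in the $m$th coordinate, the best of them loses $R_m$ on each outcome $(m,j)$. The learner loses at least $cR_m+A_m$ on one of these outcomes. Thus $A_m(c)\ge A_m$.

For the opposite inequality, put $N(z):=\min\{m\ge1:A_m>z\}$, with $\min\emptyset:=\infty$, and $\varphi:=1/N$. The function $\varphi$ is nonincreasing, equals 1 for $z<0$, and vanishes at $\infty$. The third condition gives $N(z)\le mN(z-A_m)$, that is,
$$\varphi(z-A_m)\le m\varphi(z). \tag{12}$$
With $n$ experts, define the slacks $z_i:=A_n+cL_t(i)-L_t$. Initially $\sum_i\varphi(z_i)\le n/(n+1)$. It suffices to keep this sum from increasing, for then no slack can become negative.

Let $S_{m,j}$ be the set of experts whose current $m$th coordinate is $e_j$. In coordinate $m$, the learner plays $d_j$ for a $j$ minimizing $\sum_{i\in S_{m,j}}\varphi(z_i)$. Suppose the outcome is $(m,l)$. By the choice of $R_m$, experts whose $m$th coordinate is one of the $d$'s lose no slack. If $l\ne j$, no other expert loses slack either. If $l=j$, the contribution of $S_{m,j}$ is multiplied by at most $m$, by (12), and the contributions of the other $m-1$ sets vanish. By the choice of $j$, the sum does not increase. ∎

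For example, $A_n=\Psi(\ln n)$ occurs for every convex $\Psi:[0,\infty[\,\to[0,\infty[$ with $\Psi(0)=0$. This includes $A_n=n-1$. It also includes $(a\ln n-f(\ln n))^+$ for every concave $f\ge0$ with $f(x)=o(x)$, so $A_n(c)/\ln n$ can approach its limit arbitrarily slowly.

## 7. GAMES WITH INFINITE $c$

In the game $\mathcal G(\infty,a)$ of [10, Section 7], the environment chooses $n$, and L must ensure $L_t\le a\ln n$ as long as some expert has zero loss. Vovk showed that the separation curve does not determine the winner, and left open the problem of giving an explicit formula for the critical value of $a$. The idea of Lemma 3 settles this problem.

For a finitely supported distribution $P$ on $\Gamma$, put $Z_P(\omega):=P\{\gamma:\lambda(\omega,\gamma)=0\}$. Define
$$a_\infty:=\inf\Bigl\{a\ge0\ \Big|\ \forall P\ \exists\delta\ \forall\omega:\ Z_P(\omega)>0\Rightarrow\lambda(\omega,\delta)\le a\ln\frac1{Z_P(\omega)}\Bigr\}.$$

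**Theorem 4.** *For $a\in[0,\infty[$, L wins $\mathcal G(\infty,a)$ if and only if $a\ge a_\infty$.*

*Proof.* If $a_\infty$ is finite, the infimum is attained. Indeed, for each $P$ the sets of suitable $\delta$ for $a>a_\infty$ are closed, nonempty, and nested.

Let $a\ge a_\infty$, and let $m_t$ be the number of experts with zero loss after trial $t$. At trial $t$, the learner takes for $P$ the empirical distribution of the predictions of the $m_{t-1}$ surviving experts. If $m_t\ge1$, he loses at most $a\ln(m_{t-1}/m_t)$. These losses sum to at most $a\ln n$.

Conversely, fix a winning strategy for $\mathcal G(\infty,a)$, a number $a'>a$, and a distribution $P$. For each $n$, consider the positions reachable under this strategy in which $m\ge1$ experts have zero loss. Write $L$ for the learner's loss at such a position. Choose one where $L+a'\ln m$ is within $1/n$ of its supremum. The supremum is at least $a'\ln n$, and $L\le a\ln n$. Hence $m\to\infty$ as $n\to\infty$.

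Let the $m$ survivors predict points in the support of $P$, in proportions $P_n$ tending to $P$. By the choice of the position, the strategy's reply $\delta_n$ satisfies
$$\lambda(\omega,\delta_n)\le a'\ln\frac1{Z_{P_n}(\omega)}+\frac1n\qquad\text{whenever }Z_{P_n}(\omega)>0.$$
A cluster point of $(\delta_n)$ satisfies the condition defining $a_\infty$ with the constant $a'$. So $a_\infty\le a'$ for every $a'>a$. ∎

For the two games with equal separation curves in [10, Section 7], the formula gives $1/\ln2$ and $0$, respectively.

## 8. CONNECTIONS WITH LITERATURE

AA was introduced in [9]. Its optimality as $n\to\infty$ is due to Vovk [10] and, for $c=1$ and a wide class of losses, to Haussler, Kivinen, and Warmuth [4]. Defensive forecasting gives the same bounds where both methods apply [3].

Our starting point is Section 8 of [10], which contains two examples with $n$ fixed. The first, due to Cesa-Bianchi et al. [2], improves the bound for three experts. The second, adapted from Littlestone and Long [5], improves on the algorithm itself by a factor of $\ln n$ in the additive term. Theorem 2 shows that the gap can be far larger: AA may have no finite competitive ratio in a game where a ratio arbitrarily close to 1 is attainable. Theorem 1 determines how much of the ratio can be recovered while keeping AA's design.

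For $c=1$, Watkins proved that AA is optimal for each fixed $n$; see [11, Theorem 8] and [12]. The device of feeding a winning strategy its own predictions comes from his argument. At $c=1$ it can be repeated indefinitely without changing the ratio. At $c>1$ each repetition costs a factor $c$, which is the difficulty addressed in Section 4.

Reid et al. [8] replaced the exponential mixture by mixtures defined through other entropies. These are schemes in our sense. Mhammedi and Williamson [6] showed, for $c=1$ and under smoothness assumptions, that no such replacement improves the worst-case bound. Theorems 1 and 2 show that the exponential mixture loses this privileged position when $c>1$ and $n$ is fixed. Potentials derived from the value of a particular game are standard [7]; Theorem 1(c) concerns rules chosen before the game.

Some other ingredients have familiar counterparts:

- To first order, our surcharge gives a lagging expert a weight proportional to the inverse square of its lag. Such weights occur in bandit algorithms [1], where the corresponding regularizer has also been combined with the Shannon entropy [13].
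- Lemma 3 resembles the use of touching test functions in the theory of viscosity solutions.
- The potential in Theorem 3 is a Kraft-type sum.
- The learner's strategy in Theorem 4 follows the halving-type strategy of [10, Section 7].

We have not optimized the constant $K$ in Theorem 1(b). We do not know whether the exact ratio $c^2$ of part (a) can be combined with an additive term that, as in part (b), depends on $n$ only through $A$.

## APPENDIX: PROOF OF LEMMA 6

(a) Let $m:=\min_{i\in H}\ell_i$, which we may assume finite. Suppose first that $\ell_i-m\le\rho a$ for all $i\in H$. Since $e^{-x}\le1-(1-\rho)x$ on $[0,\rho]$,
$$M^a_Q(\ell)\ge m+(1-\rho)\sum_{i\in H}Q_i(\ell_i-m)\ge(1-\rho)\sum_{i\in H}Q_i\ell_i .$$
Otherwise $\sum_{i\in H}Q_ie^{-(\ell_i-m)/a}\le1-p(1-e^{-\rho})$, and so $M^a_Q(\ell)\ge m+d$.

(b) Put $x:=y/a$ and $S_P:=\sum_iP_ie^{-\ell_i/a}$, and define $S_Q$ in the same way. Then $S_Q\le e^{-x}$, and the hypotheses give
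$$S_P\le(1+\rho)S_Q+\rho e^{-x}\le(1+2\rho)e^{-x}.$$
We also have
$$1-S_P\ge\sum_{i\in H}P_i(1-e^{-\ell_i/a})\ge(1-\rho)(1-S_Q)\ge(1-\rho)(1-e^{-x}),$$
so $S_P\le e^{-x}\bigl(1+\rho(e^x-1)\bigr)$. Use the first estimate when $x\ge1$. When $x\le1$, use the second together with $e^x-1\le2x$. In both cases
$$S_P\le e^{-x}\bigl(1+2\rho\min(x,1)\bigr),$$
and taking logarithms completes the proof. ∎
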